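# Value Perturbation in Continuous Action Spaces with a Single Backward Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-Gradient UCT (VG-UCT) refines the actions in a search tree by gradient ascent, keeping each within distance $\Delta$ of its initial value. Lee et al. (2020) justify this design with a theorem that bounds the resulting change in value by $L_v\Delta$. However, their proof requires a long analysis of state distributions, and their constant can be too small for state-dependent policies. In this paper, we prove the bound with the best possible constant by one backward induction, which compares any Lipschitz MDP with a linear system on the real line. We recover the published constant for all parameter values at which it is valid, and give a counterexample for all others. We also reduce the optimization part of their convergence theorem to a telescoping sum. That theorem uses an unproved property of UCT, which we establish only under a separation condition.

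## 1 Introduction

Planning with continuous actions often involves adjusting an action after it has been evaluated. In Monte-Carlo tree search, such an adjustment affects every state below the node, and it may invalidate the statistics collected there.

VG-UCT (Lee et al. 2020) handles this by clipping each action to a $\Delta$-ball. The clipping step rests on Theorem 1 of that paper, which states that $\Delta$-close policies have values within $L_v\Delta$. The original proof bounds the Wasserstein distance between the state distributions at every time step through duality. It then converts these distances into reward differences in a second pass.

In this paper, we give a proof that needs neither state distributions nor duality. The idea is to start the two policies from *different* states. Their value gap is then bounded by an affine function of the distance between these states, and such a bound passes directly through the Bellman equation. The affine function is itself the value gap of a one-dimensional linear system, so the same computation shows that the bound is tight.

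It also shows that the published statement needs a correction. In general, the constant $L_s$ in $L_v$ must be read as the Lipschitz constant of the *closed-loop* transition, which can be as large as $L_s+L_aL_\pi$. The convergence theorem in the appendix of Lee et al. is treated separately in our Appendix B.

## 2 Background

### Notations and Basic Formulation

We work with an MDP $\langle\mathcal S,\mathcal A,\mathcal P,r\rangle$ whose state and action spaces are Borel subsets of complete separable metric spaces, such as Euclidean spaces. Both metrics are written $d$. For deterministic policies $\pi_{0:T}$, let $V_t(s)$ be the expected reward over steps $t,\dots,T$ from state $s$, so that $V(s_0,\pi_{0:T})=V_0(s_0)$. As in Lee et al., expected returns are assumed to be finite. Hence $V_{T+1}=0$ and

$$V_t(s)=r(s,\pi_t(s))+\mathbb E_{X\sim\mathcal P(\cdot|s,\pi_t(s))}\big[V_{t+1}(X)\big].\tag{1}$$

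We write $\hat V_t$ for the values of a second policy sequence $\hat\pi_{0:T}$.

### Lipschitz Model Class

A *coupling* of distributions $\mu_1,\mu_2$ is a random pair $(X,Y)$ with $X\sim\mu_1$ and $Y\sim\mu_2$. The Wasserstein distance $W(\mu_1,\mu_2)$ is the infimum of $\mathbb E\,d(X,Y)$ over couplings. We use only this definition and the triangle inequality for $W$ (Villani 2009, Chapter 6). The following hypotheses are those of Lee et al.

**Assumption 1.** *For all states $s,\hat s$, actions $a,\hat a$ and steps $t$:*

1. *$\mathcal P(\cdot|s,a)$ is the law of $\phi(s)$, where $\phi\sim q(\cdot|a)$ is a random $L_s$-Lipschitz map $\mathcal S\to\mathcal S$ (Asadi, Misra, and Littman 2018).*
2. *$W\big(\mathcal P(\cdot|s,a),\mathcal P(\cdot|s,\hat a)\big)\le L_a\,d(a,\hat a)$.*
3. *$|r(s,a)-r(\hat s,\hat a)|\le L_r\big(d(s,\hat s)+d(a,\hat a)\big)$.*
4. *$d(\pi_t(s),\pi_t(\hat s))\le L_\pi\,d(s,\hat s)$.*

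### Other Related Work

Earlier perturbation bounds follow two main routes. The first propagates the distance between state distributions (Pirotta, Restelli, and Bascetta 2015; Asadi, Misra, and Littman 2018; Metelli 2024), and it is the one taken by Lee et al. The second is the shortest we know of. It first shows that the value function is Lipschitz (Hinderer 2005; Rachelson and Lagoudakis 2010), and then applies the performance difference lemma (Kakade and Langford 2002). Maran, Metelli, and Restelli (2023) carry this out for discounted MDPs, and they use a clipped linear system to show that the Lipschitz constant of the value function is tight. The need for a closed-loop constant is familiar in this literature.

Induction over pairs of states is not our invention. It underlies the value bounds for bisimulation metrics (Ferns, Panangaden, and Precup 2004), and Aguirre et al. (2021) develop backward reasoning with couplings for probabilistic programs. We apply it to two policies at once, so that one step replaces both stages of the second route.

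## 3 Value Bound for Perturbed Actions

Let $K$ be the closed-loop Lipschitz constant, i.e. the least nonnegative number such that

$$W\big(\mathcal P(\cdot|s,\pi_t(s)),\,\mathcal P(\cdot|\hat s,\pi_t(\hat s))\big)\le K\,d(s,\hat s)\qquad\text{for all }t,s,\hat s.$$

**Theorem 1.** *Under Assumption 1, $K\le L_s+L_aL_\pi$. If $\hat\pi_{0:T}$ is measurable and $\sup_{t,s}d(\pi_t(s),\hat\pi_t(s))\le\Delta$, then for every $s_0$,*

$$|V(s_0,\pi_{0:T})-V(s_0,\hat\pi_{0:T})|\le L_v(K)\,\Delta,$$

*where*

$$L_v(K)=L_r\Big(1+T+L_a(1+L_\pi)\sum_{t=1}^{T}\sum_{i=0}^{t-1}K^i\Big).$$

*Proof.* See Appendix A. □

For $K\ne1$, the double sum equals $\frac1{1-K}\big(T-\frac{K(1-K^T)}{1-K}\big)$. The published constant is therefore exactly $L_v(L_s)$.

**Remark.** *Since $L_v$ is nondecreasing, Theorem 1 gives the published inequality whenever $K\le L_s$. This includes state-independent actions ($L_\pi=0$), such as those stored along a path of the tree. Under Assumption 1 alone, it gives the constant $L_v(L_s+L_aL_\pi)$. In neither case does $\hat\pi$ have to be Lipschitz.*

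## 4 Examples

### Illustrative 1D Example

Let $\mathcal S=\mathcal A=\mathbb R$, $s_0=0$, and

$$s'=L_ss+L_aa,\qquad r(s,a)=L_r(s+a),\qquad \pi_t(s)=L_\pi s,\qquad\hat\pi_t(s)=L_\pi s+\Delta.$$

Assumption 1 holds, and $K=L_s+L_aL_\pi$. Under $\pi$, the agent stays at $0$ and earns nothing. Under $\hat\pi$, it visits $x_t=L_a\Delta\sum_{i<t}K^i$ and earns $L_r\big((1+L_\pi)x_t+\Delta\big)$ at step $t$. The value gap is exactly $L_v(L_s+L_aL_\pi)\Delta$, so Theorem 1 is tight for every choice of the constants.

This constant equals $L_v(L_s)$ if $T\le1$ or $L_rL_aL_\pi=0$, and it is strictly larger otherwise. Thus, with $L_s$ as in Assumption 1, the published bound follows from Theorem 1 in the former case and is false in the latter.

### A Counterexample with Bounded Rewards

The failure is not caused by unbounded rewards or by the choice of metric on $\mathcal S\times\mathcal A$. Let $\mathcal S=[0,\infty)$, $\mathcal A=[1,\infty)$ and $s'=2s+a$. Let $r$ be a smooth, compactly supported, 1-Lipschitz function of the state with $r(s)=s$ on $[0,80]$. Every policy then has a finite return, even over an infinite horizon.

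Take $T=4$, $s_0=0$, $\pi_t(s)=s+1$ and $\hat\pi_t(s)=s+2$. The trajectories are $0,1,4,13,40$ and $0,2,8,26,80$, so the gap is $58$. The published bound, with $L_s=2$ and $L_a=L_r=L_\pi=\Delta=1$, is $57$.

The error lies in the estimate of term (b) in Lemma 1 of Lee et al. There, the functions $f\circ\phi/L_s$ are replaced by a single test function that does not depend on $\phi$. This discards the dependence of the mixing law $q(\phi|\hat\pi_t(s))$ on the state.

## 5 Conclusion

We proved the perturbation bound behind VG-UCT, with its optimal constant, by comparing a Lipschitz MDP with a scalar linear system in one backward induction. A question left for future work is whether the visit bound of Appendix B holds for reward-to-go backups without the separation condition.

## Appendix A  Proof of Theorem 1

*Proof.* Fix a step $t$ and states $s,\hat s$, and put $x=d(s,\hat s)$, $a=\pi_t(s)$ and $\hat a=\hat\pi_t(\hat s)$. Applying the same $\phi\sim q(\cdot|a)$ to both states couples $\mathcal P(\cdot|s,a)$ and $\mathcal P(\cdot|\hat s,a)$ at cost at most $L_sx$. Changing the action at $\hat s$ from $a$ to $\pi_t(\hat s)$ adds at most $L_aL_\pi x$ to the distance $W$, so $K\le L_s+L_aL_\pi$. Changing it from $\pi_t(\hat s)$ to $\hat a$ adds at most $L_a\Delta$, so

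$$w:=W\big(\mathcal P(\cdot|s,a),\mathcal P(\cdot|\hat s,\hat a)\big)\le Kx+L_a\Delta.\tag{2}$$

Define nondecreasing affine functions by $G_{T+1}=0$ and

$$G_t(x)=L_r\big((1+L_\pi)x+\Delta\big)+G_{t+1}(Kx+L_a\Delta).\tag{3}$$

We show by backward induction that $|V_t(s)-\hat V_t(\hat s)|\le G_t(d(s,\hat s))$ for all $s,\hat s$. Both sides vanish at step $T+1$. For the inductive step, let $(X,Y)$ range over the finite-cost couplings of the two distributions in Eq. (2). Then

$$
\begin{aligned}
|V_t(s)-\hat V_t(\hat s)|
&\le|r(s,a)-r(\hat s,\hat a)|+\inf_{(X,Y)}\mathbb E\,G_{t+1}\big(d(X,Y)\big)&&\text{(Eq. (1), induction)}\\
&=|r(s,a)-r(\hat s,\hat a)|+G_{t+1}(w)&&(G_{t+1}\text{ affine, nondecreasing})\\
&\le G_t(x)&&(d(a,\hat a)\le L_\pi x+\Delta\text{, Eq. (2)}).
\end{aligned}
$$

Finally, take $t=0$ and $s=\hat s=s_0$. Unrolling Eq. (3) from $x=0$ gives

$$G_0(0)=\sum_{t=0}^TL_r\Big((1+L_\pi)L_a\Delta\sum_{i=0}^{t-1}K^i+\Delta\Big)=L_v(K)\,\Delta.\qquad\square$$

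## Appendix B  Convergence Analysis on a Finite Deterministic Tree

Theorem 2 of Lee et al. concerns the limit of the actions stored on the best path. Its proof combines two lemmas on smooth concave functions with the assertion that UCT selects other paths a sublinear number of times. We replace the lemmas by the classical telescoping argument for projected subgradient methods (see Lacoste-Julien, Schmidt, and Bach 2012, Section 3.1). We prove the assertion under a separation condition, using the counting argument of Auer, Cesa-Bianchi, and Fischer (2002) and the induction on depth of Kocsis and Szepesvári (2006).

The tree is finite and fully expanded, the transition is deterministic, and transition and reward are continuous. Each chance node keeps its action in a $\Delta$-bounded region. We take these regions to be compact and convex, and clipping to be Euclidean projection. For a root-to-leaf path $p$, let $C_p$ be the product of the regions along $p$. Let $F(a_{0:T})$ be the return of an action sequence from $s_0$.

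Simulation $n=1,2,\dots$ selects a path $p_n$. It replaces the actions $z$ on that path by the projection of $z+\eta_n\nabla F(z)$ onto $C_{p_n}$.

**Assumption 2.** *There are a path $p^*$ and constants $\delta,\mu,b,\alpha>0$ such that:*

1. *$\min_{C_{p^*}}F\ge\max_{C_p}F+\delta$ for every $p\ne p^*$.*
2. *$F(z')\le F(z)+\langle\nabla F(z),z'-z\rangle-\frac\mu2\|z'-z\|^2$ for all $z,z'\in C_{p^*}$.*
3. *$\|\nabla F\|\le b$ on every $C_p$, and $\eta_n=\frac1{\mu(n+\alpha)}$.*

These conditions follow from Assumption 3 of Lee et al. We do not need their $L$-smoothness condition.

Let $z_n$ be the actions on $p^*$ before simulation $n$, let $z^*$ maximize $F$ on $C_{p^*}$, and put $y_n=\|z_n-z^*\|^2$. As in the original proof, convergence means $y_n\to0$. Let $D$ be the diameter of $C_{p^*}$, and let $B_n$ count the simulations $k\le n$ with $p_k\ne p^*$.

At a decision node $u$, UCT selects a child $\nu$ that maximizes the index $Q(\nu)+c\sqrt{\log N(u)/N(\nu)}$. Here $c>0$, $N$ counts visits, $Q$ averages the backed-up values, and unvisited children have infinite index.

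**Definition 1.** *Let $u_0,\dots,u_T$ be the decision nodes on $p^*$. The backups are* separated *if they are bounded and there are $\gamma>0$ and $m_0,\dots,m_T$ with the following property. The value backed up at $u_t$ is at least $m_t$ when the simulation follows all of $p^*$, and at most $m_t-\gamma$ when it leaves $p^*$ at $u_t$.*

**Theorem 2.** *Suppose that Assumption 2 holds.*

*(a) For any sequence of selected paths,*

$$(n+\alpha)\,y_{n+1}\le\alpha D^2+\frac{4bD}{\mu}B_n+\frac{b^2}{\mu^2}(1+\log n).$$

*In particular, $B_n=o(n)$ implies $z_n\to z^*$.*

*(b) If UCT runs with separated backups, then $B_n=O(\log n)$, and hence $y_n=O(\log n/n)$. The path that is greedy with respect to $Q$ is eventually $p^*$.*

*Proof.* (a) The point $z_{n+1}$ is the projection of $z_n+\eta_ng_n$ onto $C_{p^*}$, where $g_n$ equals the computed gradient on the nodes shared by $p_n$ and $p^*$ and is zero elsewhere. Thus $\|g_n\|\le b$ and $\|g_n-\nabla F(z_n)\|\le2b\,\mathbb 1[p_n\ne p^*]$. Strong concavity and $F(z_n)\le F(z^*)$ give $\langle\nabla F(z_n),z_n-z^*\rangle\le-\mu y_n/2$. Since projection does not increase the distance to $z^*$,

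$$y_{n+1}\le\|z_n-z^*+\eta_ng_n\|^2\le(1-\mu\eta_n)y_n+4bD\eta_n\mathbb 1[p_n\ne p^*]+b^2\eta_n^2.$$

Multiply by $n+\alpha$. The coefficient of $y_n$ becomes $n-1+\alpha$, so summing over the simulations telescopes to the claim.

(b) We show by backward induction on $t$ that if $u_t$ is visited infinitely often, then only $O(\log k)$ of its first $k$ visits fail to follow $p^*$ to the end.

Let $\nu$ be the child of $u_t$ on $p^*$. If $\nu$ is selected finitely often, its index tends to infinity. Otherwise, all but a vanishing fraction of its bounded samples are at least $m_t$, by the inductive hypothesis or, for $t=T$, by Definition 1. In that case $\liminf Q(\nu)\ge m_t$. Either way, the index of $\nu$ is eventually at least $m_t-\gamma/2$.

Every visited sibling $\nu'$ has $Q(\nu')\le m_t-\gamma$. For large $k$, it can therefore be selected at visit $k$ only if $N(\nu')\le4c^2\gamma^{-2}\log k$. The siblings thus receive $O(\log k)$ of the first $k$ visits, and deviations below $\nu$ add $O(\log k)$ by the inductive hypothesis. This completes the induction, and $t=0$ gives $B_n=O(\log n)$.

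Every $u_t$ is then visited infinitely often, and its child on $p^*$ has $\liminf Q\ge m_t$. This proves the last statement. □

**Remark.** Put $m=\min_{C_{p^*}}F$. If each node averages whole-trajectory returns, Assumption 2 alone gives separation, with $m_t=m$ and $\gamma=\delta$.

Algorithm 1 of Lee et al. instead averages the reward-to-go $F-h_t$, where $h_t$ is the reward collected before step $t$. Let $\omega$ be the largest oscillation of any $h_t$ on $C_{p^*}$. If $\omega<\delta$, separation holds with $m_t=m-\max_{C_{p^*}}h_t$ and $\gamma=\delta-\omega$. Under Assumption 1, the condition $2\Delta L_v(L_s)<\delta$ suffices, by Theorem 1 with $L_\pi=0$.

If $\omega\ge\delta$, updates to ancestor actions can shift the samples at a node by more than the gap. This is an instance of the estimate drift noted by Lev-Yehudi et al. (2025). Lee et al. assert $B_n=o(n)$ without addressing this drift, and we have not proved it in this case. Their convergence theorem then follows from part (a) only conditionally on that assertion.
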